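# PHASE TRANSITIONS IN THE NUMBER OF CENTRAL SIMILARITY PROTOTYPES

Claude

*Autonomous unpublished manuscript*

**Abstract:**

For $n$ uniform points in a $d$-simplex, we determine the domination number of the central similarity proximity digraph as $d\to\infty$, within a factor $e^{o(d)}$, for every growth rate of $n$. Condensation begins at $\log n\approx(1+\gamma_E)d$, where $\gamma_E$ is Euler's constant. If $\log n\le(1/2-\varepsilon)d^2$, the domination number is asymptotic to the number of points that no other point catches, whose mean is an explicit integral. From $\log n=d^2/2$ onward it equals $d!$ up to a factor polynomial in $d$. For $n$ exponential in $d$, we give a rate–distortion formula for the number of regions needed to cover most of the simplex. We also locate the onset of condensation in Poisson–Delaunay tessellations.

## 1 Introduction

Proximity digraphs are used to condense data: a minimum dominating set is kept as a set of prototypes and the other observations are discarded. The value of the method depends on how many prototypes remain. In this paper we count them for the central similarity map of Ceyhan and Priebe [5], as a function of both sample size and dimension.

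A *proximity map* assigns to each point $x$ a region $N(x)$ containing it. We say that $x$ *catches* $z$ if $z\in N(x)$. The *domination number* $\gamma_n$ of a sample of size $n$ is the least number of sample points that together catch the whole sample. A *source* is a sample point caught by no other sample point. If $S_n$ is the number of sources, then $S_n\le\gamma_n\le n$.

Priebe et al. [14] found the distribution of $\gamma_n$ for uniform data in an interval. The central similarity map carries their construction to the cells of a Delaunay tessellation in $\mathbb R^d$. It was conjectured in [5] that $d+1\le\gamma_n\le d(d+1)$ with probability tending to one as $n\to\infty$. Later work treated the arc density of these digraphs [7] and the domination number of the proportional-edge digraphs [6]. Ceyhan [4] lists the distribution of the central similarity domination number as an open problem. All of this work keeps $d$ fixed, and we know of no result on the size of the central similarity prototype set when $n$ and $d$ grow together.

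For uniform data in a simplex and $d\to\infty$, we find three regimes. Put $c_*=1+\gamma_E$, so that $e^{c_*}\approx4.84$, and fix $\varepsilon>0$.

**R1** If $\log n\le(c_*-\varepsilon)d$, there is no condensation: $\gamma_n\sim n$.

**R2** If $(c_*+\varepsilon)d\le\log n\le(1/2-\varepsilon)d^2$, then $\gamma_n$ is an exponentially small fraction of $n$. Almost every prototype is forced: $\gamma_n\sim S_n$.

**R3** If $\log n\ge(1/2+\varepsilon)d^2$, almost no prototype is a source, and $\gamma_n=d!\,d^{O(1)}$.

The estimate in **R3** is uniform in $n$, so the conjectured upper bound $d(d+1)$ fails for all large $d$. Approximate covering behaves differently. For $n=e^{cd}$ with $c>c_*$, the exponent of $\gamma_n$ increases with $c$. The exponent of the number of regions needed to cover most of the simplex decreases to zero.

Sources resemble the Pareto minima of a sample. These were counted in [1], and the non-minimal points in a cube of growing dimension are studied in [2, 11]. Our upper bounds use random covering in the spirit of Rogers [15] and of $\varepsilon$-nets [10]. Section 5 adapts the standard proof of Shannon's rate–distortion theorem [8].

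## 2 Central Similarity Proximity Maps

Let $\mathfrak S\subset\mathbb R^d$ be a simplex with centroid $C_M$. The region $N_{CS}(x)$ of [5] is the largest set $x+\lambda(\mathfrak S-C_M)$, $\lambda\ge0$, contained in $\mathfrak S$. The construction commutes with affine maps, so we use barycentric coordinates:
$$D=d+1,\qquad \mathfrak S=\{z=(z_0,\dots,z_d)\in\mathbb R_+^{D}:|z|=1\}.$$
Here $|\cdot|$ is the sum of the coordinates. Inequalities between vectors are coordinatewise.

The sample consists of $n\ge2$ independent uniform points of $\mathfrak S$, and $Z$ denotes one more. We write
$$L=\log n,\qquad \nu=n\,d!/D .$$
All limits are taken as $d\to\infty$, with $n=n(d)$ arbitrary. "With high probability" (w.h.p.) means with probability tending to one. Inequalities are asserted for large $d$.

The *corner* of $x$ is $u(x)=x-(\min_i x_i)\mathbf 1$. The *type* of $x$ is the index of its smallest coordinate, which is almost surely unique.

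**Lemma 2.1.** *The point $x$ catches $z$ if and only if $u(x)\le z$. The corners of the sample points of type $j$ have mean measure $\nu\,du$ on the $d$-dimensional simplex $\{u\ge0:u_j=0,\ |u|\le1\}$.*

*Proof.* The set $x+\lambda(\mathfrak S-C_M)$ is $\{z:|z|=1,\ z\ge x-\lambda D^{-1}\mathbf 1\}$, so the largest admissible $\lambda$ is $D\min_i x_i$. The map $u$ is an affine bijection from the points of type $j$, which have probability $1/D$, onto the stated simplex, which has volume $1/d!$. ∎

Two functions describe the answer:
$$\Phi(c)=\min_{0<a\le1}\varphi_c(a),\qquad \varphi_c(a)=ac+\log\Gamma(a)-a\log a,$$
$$\Psi(\theta)=\min_{s>-1}\{s\theta-g(s)\},\qquad g(s)=\Big(1+\frac1s\Big)\log(1+s)=1+\int_0^1\log(1+sx)\,dx .$$

Let $\psi=\Gamma'/\Gamma$. The derivative $\varphi_c'(a)=c-1+\psi(a)-\log a$ is increasing in $a$ and equals $c-c_*$ at $a=1$. Hence $\Phi$ is increasing and concave, $\Phi(c)=c$ for $c\le c_*$, and $\Phi'(c)<1$ for $c>c_*$. Taking $a=1/c$ gives $\Phi(c)\le1+\log c+o(1)$ as $c\to\infty$.

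The derivative $g'$ decreases from $\infty$ to $0$, and $g'(0)=1/2$. So the minimizing $s$ in $\Psi(\theta)$ has the sign of $1/2-\theta$, and $\Psi(1/2)=-1$.

Let $\mathcal N$ be standard normal and $\sigma^2=\pi^2/6-1$.

**Theorem 2.2.** *Let the sample be uniform in a $d$-simplex, and let $d\to\infty$.*

*(a) If $\limsup L/d^2<1/2$, then $\gamma_n/ES_n\to1$ and $S_n/\gamma_n\to1$ in probability, where*
$$ES_n=n\,E\Big(1-\frac{d!}{d+1}\sum_{j=0}^d\prod_{i\ne j}Z_i\Big)^{n-1}.$$

*(b) For any $n$, w.h.p. $\gamma_n\le d^{9}\,d!$. If $L\ge d^2/2$, then w.h.p. $\gamma_n\ge d^{-7}\,d!$. If $\liminf L/d^2>1/2$, then $S_n/\gamma_n\to0$ in probability.*

*(c) With an error tending to zero in probability,*
$$\frac{\log\gamma_n}{d}=\begin{cases}\Phi(L/d)+o(1)&\text{if }L=o(d^2),\\[2pt] \log d+\Psi(\min\{\theta,1/2\})+o(1)&\text{if }L/d^2\to\theta\in(0,\infty].\end{cases}$$

*(d) If $L=c_*d+(x+o(1))\sigma\sqrt d$ with $x$ fixed, then $\gamma_n/n\to P(\mathcal N>x)$ in probability.*

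The proof occupies Sections 3 and 4.

## 3 Γ₁-Regions and Sources

The *$\Gamma_1$-region* of $z$ is the set of points that catch $z$. Define
$$m_j(z)=\nu\prod_{i\ne j}z_i,\qquad m(z)=\max_jm_j(z),\qquad \ell(z)=\min_jm_j(z),\qquad B(z)=\max_i\log\frac1{z_i}.$$
The largest coordinate of $z$ lies in $[1/D,1]$, so
$$\ell\le m,\qquad \ell e^{B}/D\le m\le\ell e^{B}.\tag{1}$$

By Lemma 2.1, the $\Gamma_1$-region of $z$ has probability $q(z)=n^{-1}\sum_jm_j(z)$. This gives the formula for $ES_n$ in Theorem 2.2. It also gives
$$e^{-1}\,nP\big(m(Z)\le1/D\big)\le ES_n\le nE\,e^{-m(Z)/2}.\tag{2}$$

For $x$ of type $j$ with corner $u$, put
$$\ell^*(x)=\nu\prod_{i\ne j}u_i,\qquad B^*(x)=\max_{i\ne j}\log\frac1{u_i}.$$
If $x$ catches $z$, the *gap* of the catch is $\xi=(\log(z_i/u_i))_{i\ne j}\in\mathbb R_+^d$. Then
$$\ell^*(x)=m_j(z)e^{-|\xi|},\qquad B^*(x)\le B(z)+\max_i\xi_i .\tag{3}$$

We use two mean measures repeatedly. For fixed $z$, the gaps of the sample points of type $j$ that catch $z$ have mean measure
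$$m_j(z)e^{-|\xi|}\,d\xi .\tag{4}$$
In the coordinates $\beta=(-\log z_i)_{i\ne j}$, the sample itself has mean measure
$$D\,m_j(z)\,d\beta .\tag{5}$$
If we condition on some sample points, these are upper bounds for the remaining points.

Call $z$ *exposed* if $m(z)\le d^3$, and let $U_n$ be the number of exposed sample points. Let $Q(\varepsilon,b)$ be the expected number of sample points that satisfy at least one of
$$\{\ell\le\varepsilon,\ B\le b\},\qquad\{\ell^*\le\varepsilon,\ B^*\le b\}.$$
Put $F_\lambda(b)=\int_0^be^{-\lambda x}dx$.

**Lemma 3.1.** *There is an absolute constant $C$ such that:*

*(a) $Q(e^{-td},\infty)\le2D^2e^{d(\Phi(L/d+t)-t)}$ for $t\ge0$;*

*(b) $Q(\varepsilon,b)\le2D^2\varepsilon^{1-\lambda}\nu^\lambda F_\lambda(b)^{d-1}$ for $0\le\lambda\le1$;*

*(c) $\max(ES_n,EU_n)\le Cd^5e^{d\Phi(L/d)}$;*

*(d) $\max(ES_n,EU_n)\le Cd^6\,d!\,\nu^\lambda\prod_{k=1}^{d-1}(1+k\lambda)^{-1}$ for $-1/d<\lambda\le1$.*

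*Proof.* Use Lemma 2.1 for the corners, and (5) with $j$ the index of the largest coordinate for the points. With $w=\nu e^{-|\beta|}$ we obtain
$$Q(\varepsilon,b)\le2D^2\int w\,\mathbf 1\{w\le\varepsilon\}\,d\beta ,$$
where the integral is over $\beta\in[0,b]^d$ with $\sum e^{-\beta_i}\le1$.

For $0<a\le1$ the integrand is at most $\varepsilon^{1-a}w^a$. Dirichlet's integral gives
$$\int w^a\,d\beta\le\frac{\nu^a\Gamma(a)^d}{\Gamma(da+1)}\le e^{d\varphi_{L/d}(a)},\tag{6}$$
because $\nu\le n(d/e)^d$ and $\Gamma(da+1)\ge(da/e)^{da}$. Minimizing over $a$ proves (a).

For (b), integrate over $\beta_d$ first. The result is at most $\min(\varepsilon,w_0)\le\varepsilon^{1-\lambda}w_0^\lambda$, where $w_0=\nu e^{-\beta_1-\dots-\beta_{d-1}}$. Then integrate over the other coordinates.

For $|\lambda|\le1$, both $e^{-m/2}$ and $\mathbf 1\{m\le d^3\}$ are at most $4(d^3/m)^{1-\lambda}$. It therefore suffices to bound $M_\lambda=nE\,m(Z)^{\lambda-1}$. Since $m\ge\ell$, we have $M_a\le D^2\int w^a d\beta$, and (6) gives (c). Since $m\ge\ell e^B/D$, we have
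$$M_\lambda\le D^{3-\lambda}\nu^\lambda\int_{\mathbb R_+^d}e^{-\lambda|\beta|-(1-\lambda)\max_i\beta_i}\,d\beta .$$
Ordering the coordinates and integrating over their spacings evaluates the last integral as $d!\prod_{k=0}^{d-1}(1+k\lambda)^{-1}$. This proves (d). ∎

Taking $\lambda=s/d$ with $s>-1$ fixed in part (d) gives
$$\tfrac1d\log\max(ES_n,EU_n)\le\log d+sL/d^2-g(s)+o(1).\tag{7}$$

For the lower bounds, define
$$f(s,y)=s\theta+\log F_s(y)-y,\qquad J(\tau,b)=\inf_{\lambda\in\mathbb R}\{\lambda\tau+\log F_\lambda(b)\}\quad(0<\tau<b).$$
The function $J$ is concave, hence continuous, in $\tau$. It satisfies $J(r\tau,rb)=\log r+J(\tau,b)$. As $\kappa\to\infty$, $J(1,\kappa)$ tends to $\min_{\lambda>0}(\lambda-\log\lambda)=1$.

**Lemma 3.2.** *(a) Let $s$ attain the minimum in $\Psi(\theta)$, and let $y=s^{-1}\log(1+s)$, with $y=1$ if $s=0$. Then $\theta<y$ and $J(\theta,y)-y=\Psi(\theta)$. Moreover, $f(s,y')<\Psi(\theta)$ for $y'\ne y$.*

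*(b) The image of Lebesgue measure on $[0,b]^d$ under $\beta\mapsto|\beta|$ has density at least $e^{dJ(T/d,b)}/(8b\sqrt d)$ at each $T\in(0,db)$.*

*Proof.* (a) For each $s>-1$, the function $f(s,\cdot)$ has its unique maximum at $y(s)=s^{-1}\log(1+s)$, with value $s\theta-g(s)$. At the minimizing $s$, the chain rule gives $\partial_sf(s,y)=0$. So $\theta$ is the mean of the density proportional to $e^{-sx}$ on $[0,y]$. Since $f(\cdot,y)$ is convex, it is minimized at $s$.

(b) Give the $\beta_i$ independent densities $e^{-\lambda x}/F_\lambda(b)$, with $\lambda$ chosen so that their mean is $T/d$. Their sum has a log-concave density and standard deviation at most $b\sqrt d$. A log-concave density with variance one is at least $1/8$ at its mean [12, Lemma 5.5]. Removing the exponential weight proves the claim. ∎

**Proposition 3.3.** *If $L=o(d^2)$, then $ES_n$ and $EU_n$ both equal $\exp(d\Phi(L/d)+o(d))$. If $L/d^2\to\theta\in(0,\infty)$, both equal $\exp(d\log d+d\Psi(\theta)+o(d))$.*

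*Proof.* The upper bounds are Lemma 3.1(c) and (7). By (2), it remains to bound $nP(m(Z)\le1/D)$ from below. We may pass to subsequences.

*Case 1: $L/d\to c<\infty$.* Put $G(z)=n\,d!\prod_iz_i$, so that $m=G/(D\min_i z_i)$. Let $E_a$ refer to the Dirichlet law with all parameters equal to $a$. Then
$$nP(m\le1/D)=\frac{(n\,d!)^a\,\Gamma(a)^D}{\Gamma(Da)}\,E_a\big[G^{1-a};\ m\le1/D\big].$$
For fixed $a$, the prefactor is $e^{d\varphi_c(a)+o(d)}$.

Under this law $Z=Y/|Y|$, with independent Gamma$(a)$ coordinates $Y_i$. Hence $d^{-1}\log G\to\varphi_c'(a)$ and $d^{-1}\log\min_i Z_i\to0$ in probability. Whenever $\varphi_c'(a)<0$, we therefore get the lower bound
$$\exp\big(d[\varphi_c(a)+(1-a)\varphi_c'(a)]-o(d)\big).$$
For $c<c_*$ take $a=1$. For $c\ge c_*$ let $a$ increase to the minimizer of $\varphi_c$.

*Case 2: $L/d\to\infty$ and $L=O(d^2)$.* Consider the points
$$z_i=e^{-\beta_i}/D\quad(1\le i\le d),\qquad\beta\in[0,b]^d.\tag{8}$$
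Here $z_0$ is the largest coordinate, so $\ell(z)=\nu D^{-d}e^{-|\beta|}$. By (1), $m(z)\le De^b\ell(z)$.

Put $T=\log(\nu D^{-d})+b+2\log D$. If $|\beta|\in[T,T+1]$, then $m\le1/D$ and $\ell\ge e^{-b-1}D^{-2}$. We will take $b=O(L/d)$, so that $T\sim L$. By (5) and Lemma 3.2(b),
$$\tfrac1d\log\big(nP(m\le1/D)\big)\ge J\big((1+o(1))L/d,\ b\big)-b/d-o(1).$$

If $L/d^2\to\theta>0$, take $b=yd$ with $y$ as in Lemma 3.2(a). The right side is then $\log d+\Psi(\theta)-o(1)$.

If $L=o(d^2)$, take $b=\kappa L/d$. The right side is $\log(L/d)+J(1,\kappa)-o(1)$. Let $\kappa\to\infty$ and recall that $\Phi(c)\le1+\log c+o(1)$. ∎

**Proposition 3.4.** *If $\limsup L/d<c_*$, then $ES_n/n\to1$. If $L=c_*d+(x+o(1))\sigma\sqrt d$, then $ES_n/n\to P(\mathcal N>x)$.*

*Proof.* Write $Z=Y/|Y|$ with standard exponential coordinates $Y_i$. Expanding $\log|Y|$ gives
$$\log m(Z)=L-c_*d+\sum_{i=0}^d(\log Y_i+\gamma_E-Y_i+1)+O_P(\log d).$$
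The summands are independent, with mean zero and variance $\sigma^2$. Apply the central limit theorem and the bounds $1-Dm\le(1-q)^{n-1}\le e^{-m/2}$. ∎

Fix $0<\delta\le1/5$. Call a catch *regular* if its gap satisfies
$$(1-\delta)d\le|\xi|\le(1+\delta)d,\qquad\max_i\xi_i\le\delta d .$$
Let $U_n'$ be the number of exposed sample points that are caught irregularly by another sample point. By (4) and exponential tail bounds, there is $\eta(\delta)>0$ with
$$EU_n'\le e^{-\eta(\delta)d}\,EU_n .\tag{9}$$

**Proposition 3.5.** *If $\liminf L/d\ge c_*$ and $L=O(d^2)$, then $S_n/ES_n\to1$ in probability.*

*Proof.* Proposition 3.3, applied along subsequences, gives $ES_n\ge e^{1.5d}$ and $EU_n\le e^{o(d)}ES_n$.

Let $S'$ count the exposed sample points that no other sample point catches regularly. By (9),
$$E|S_n-S'|\le EU_n'+ne^{-d^3/2}=o(ES_n).$$

Let $K_i$ be the number of other exposed sample points caught regularly by the $i$th sample point $X_i$. Deleting $X_i$ changes $S'$ by at most $\mathbf 1\{X_i\text{ is exposed}\}+K_i$. Given $X_i$, the variable $K_i$ is binomial. By (5), its mean is at most
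$$Dd^3(1.2d)^d/d!\le e^{1.2d}.$$
By (4), $\sum_iEK_i\le Dd^3EU_n$. The Efron–Stein inequality [3, Chapter 3] now yields
$$\operatorname{Var}S'\le2EU_n+2(1+e^{1.2d})Dd^3EU_n=o\big((ES_n)^2\big).\qquad∎$$

## 4 Minimum Dominating Sets

We construct a dominating set by thresholding $\ell$, $B$, $\ell^*$ and $B^*$. Put $\Lambda=\log\nu$ and
$$b_0=\max(d,\Lambda/d),\qquad b_k=b_0(1-1/d)^{-k},\qquad b_k'=b_k\Big(1+\frac{3\log d}{d}\Big),\qquad\varepsilon_k=\frac{d^2(d-1)!}{b_k^{d-1}} .$$
The index $k$ runs up to the first $k_0$ with $b_{k_0}\ge\Lambda$, so $k_0\le d\log d+1$. Note that
$$e^{-b_k}\le\varepsilon_k\le d^3e^{-d}.\tag{10}$$

Let $\mathcal D_1$ consist of the sample points that, for some $k$, satisfy $\{\ell^*\le\varepsilon_k,\ B^*\le b_k'\}$ or $\{\ell\le D\varepsilon_k,\ B\le b_k\}$. Then
$$E\,\#\mathcal D_1\le\sum_{k\le k_0}Q(D\varepsilon_k,b_k').\tag{11}$$

**Proposition 4.1.** *For any $n$, w.h.p. $\mathcal D_1$ catches every sample point, except possibly exposed points with $B\le d$.*

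*Proof.* We have $nP(B(Z)>\Lambda)\le nDd/\nu\to0$, so we need only consider points with $B(z)\le b_{k_0}$. Assign to such a point the least $k$ with $B(z)\le b_k$, and write $b=b_k$ and $\varepsilon=\varepsilon_k$. Call $z$ *deep* if $m(z)\ge\varepsilon e^{(1-1/d)b}$.

*Points that are not deep.* If $B(z)\ge(1-1/d)b$, then (1) gives $\ell(z)\le D\varepsilon$. Such a sample point belongs to $\mathcal D_1$ and catches itself.

Otherwise $k=0$ and $B(z)<(1-1/d)b_0$. If $b_0=\Lambda/d$, then $\log m(z)\ge\Lambda-dB(z)>b_0$, and $z$ would be deep. Hence $b_0=d$. Then $B(z)\le d$, and $m(z)\le d^3$ by (10).

*Deep points.* Let $j$ index the smallest coordinate of $z$, and let $\beta=(-\log z_i)_{i\ne j}\in[0,b]^d$. Put $T=\log(\nu/\varepsilon)$. Depth means that $|\beta|\le T-(1-1/d)b$. Also $T-b\le\Lambda\le db$ by (10).

Round each $\beta_i$ up to a multiple of $b/d^2$. If the sum is then below $T-b$, raise coordinates one grid step at a time, staying within $[0,b]$, until it is at least $T-b$. We obtain a grid point $w\ge\beta$ with
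$$y:=T-|w|\in[(1-2/d)b,\ b].$$

Consider the *target* formed by the corners of type $j$ with $u_i=e^{-w_i-\xi_i}$, where
$$\xi\ge0,\qquad y\le|\xi|\le y+1,\qquad\max_i\xi_i\le3b\,\frac{\log d}{d}.$$
A sample point whose corner lies in the target catches $z$. It has $\varepsilon/e\le\ell^*\le\varepsilon$ and $B^*\le b_k'$, so it belongs to $\mathcal D_1$.

On each slice $|\xi|=r\in[y,y+1]$, the last condition on $\xi$ excludes a fraction at most $d(1-2d^{-1}\log d)^{d-1}=o(1)$. So the expected number of corners in the target is at least
$$\frac{\varepsilon}{e}\cdot\frac{y^{d-1}}{2(d-1)!}\ge\frac{d^2}{50}.$$
A target depends only on $(k,j,w)$, so there are $e^{O(d\log d)}$ targets. Each is empty with probability at most $e^{-d^2/50}$. Hence w.h.p. none is empty. ∎

**Proposition 4.2.** *If $\liminf L/d\ge c_*$ and $\limsup L/d^2<1/2$, then $(\gamma_n-S_n)/ES_n\to0$ in probability.*

*Proof.* Let $\mathcal D_2$ consist of the sample points with $\ell^*\le d^3e^{-(1-\delta)d}$ and $B^*\le(1+\delta)d$. By (3), a sample point that regularly catches an exposed point with $B\le d$ belongs to $\mathcal D_2$. Proposition 4.1 therefore gives, w.h.p.,
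$$\gamma_n\le S_n+U_n'+\#\mathcal D_1+\#\mathcal D_2 .$$
By (9) and Proposition 3.3, $EU_n'=o(ES_n)$. We show the same for the last two terms, assuming as we may that $L/d^2\to\theta\in[0,1/2)$.

*Suppose $\theta=0$,* and take $\delta=1/5$. Every point of $\mathcal D_1\cup\mathcal D_2$ is counted in $Q(e^{-d/2},\infty)$. By Lemma 3.1(a), Proposition 3.3 and the concavity of $\Phi$,
$$\frac1d\log\frac{Q(e^{-d/2},\infty)}{ES_n}\le\Phi(c_*+\tfrac12)-\Phi(c_*)-\tfrac12+o(1).$$
The constant on the right is negative.

*Suppose $0<\theta<1/2$.* In Lemma 3.2(a) we have $s>0$ and $y<1$, so $f(s,1)<\Psi(\theta)$. Apply Lemma 3.1(b) with $\lambda=s/d$.

Since $d\le b_k=O(d^2)$, we have $\varepsilon_k^{-\lambda}\le b_k^s=d^{O(1)}$. The ratio $F_\lambda(b)/b$ decreases in $b$, so $F_\lambda(b_k')\le b_k'F_\lambda(d)/d=b_k'F_s(1)$. Thus (11) gives
$$E\,\#\mathcal D_1\le d^{O(1)}\,d!\,\nu^{s/d}F_s(1)^{d-1}=\exp\big(d\log d+df(s,1)+o(d)\big).$$
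Lemma 3.1(b) also gives
$$E\,\#\mathcal D_2\le\exp\big(d\log d+d[f(s,1+\delta)+2\delta]+o(d)\big).$$
For small $\delta$, both bounds are exponentially smaller than $ES_n$, by Proposition 3.3. ∎

Beyond $L=d^2/2$ the sources no longer give the right lower bound. We replace them by a thin family of test points, few of which can be dominated by any one prototype.

**Proposition 4.3.** *If $L\ge d^2/2$, then w.h.p. $\gamma_n\ge d^{-7}d!$.*

*Proof.* For $b\ge d$, put $\varepsilon=d^{-4}(d-1)!/b^{d-1}$ and $T=\log(\nu D^{-d}/\varepsilon)$. At $b=d$ we have $T\ge L\ge db/2$, and $T$ grows only logarithmically in $b$. So we can choose $b\ge d$ with $T+1/2=db/2$.

The *test points* are the sample points of the form (8) with $|\beta|\in[T,T+1]$. They have $\varepsilon/e\le\ell\le\varepsilon$ and $m\le D\varepsilon e^b$.

A sum of $d$ uniform variables on $[0,b]$ is symmetric and unimodal. By Chebyshev's inequality, it falls in its central unit interval with probability at least $1/(3b\sqrt d)$. The set of admissible $\beta$ thus has volume between $b^{d-1}/(3\sqrt d)$ and $b^{d-1}$. By (5), the number of test points is binomial with a mean $\mu$ that satisfies
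$$d^{-9/2}d!/9\le\mu\le d!.$$

Call a catch *long* if $|\xi|>b$, and *short* otherwise. By (4), the expected number of long catches of a given test point by other sample points is at most
$$D\cdot D\varepsilon e^b\cdot e^{-b}\sum_{k<d}\frac{b^k}{k!}\le D^2d^{-3}\to0 .$$
So w.h.p. at least $\mu/2$ test points have no such catch.

Next we bound the number of short catches made by one point. For $1\le k\le d$ and $\alpha=(\alpha_i)_{1\le i\le d,\,i\ne k}$, let $H(k,\alpha)$ be the set of admissible $\beta$ with
$$\beta_i\le\alpha_i\quad(i\ne k),\qquad\sum_{i\ne k}(\alpha_i-\beta_i)\le b .$$
The test points that a point of type $j$ catches by short catches all lie in one such set. To see this, take $\alpha_i=-\log(Du_i)$, with $k=j$ if $j\ge1$ and $k=d$ if $j=0$.

The other coordinates confine $\beta_k$ to an interval of length one. So $H(k,\alpha)$ has volume at most $b^{d-1}/(d-1)!$, and the expected number of test points in it is at most $Dd^{-4}\le1$.

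Suppose some $H(k,\alpha)$ contains $d^2+d$ test points. Replace $\alpha$ by their coordinatewise maximum. The new set still contains them, and it is determined by $k$ and at most $d-1$ of them. A union bound shows that this event has probability at most
$$d\sum_{i=1}^{d-1}\frac{\mu^i}{(d^2)!}\le\frac{d^2(d!)^d}{(d^2)!}\to0 .$$

Thus w.h.p. each sample point dominates at most $d^2+d$ of the $\mu/2$ test points found above, itself included. Hence $\gamma_n\ge\mu/(2d^2+2d)\ge d^{-7}d!$. ∎

*Proof of Theorem 2.2.* For (a), pass to a subsequence on which $L/d$ converges in $[0,\infty]$. If the limit is below $c_*$, use Proposition 3.4 and $S_n\le\gamma_n\le n$. Otherwise use Propositions 3.5 and 4.2. Part (d) follows from (a) and Proposition 3.4.

For (b), Proposition 4.1 gives $\gamma_n\le\#\mathcal D_1+U_n$ w.h.p. Take $\lambda=0$ in Lemma 3.1(b) and (d), and use $(b_k'/b_k)^{d-1}\le d^3$. This gives
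$$E\,\#\mathcal D_1+EU_n=O(d^8\log d)\,d!,$$
and Markov's inequality proves the upper bound. The lower bound is Proposition 4.3. If $L/d^2\ge\theta_0>1/2$, choose $s<0$ with $s\theta_0-g(s)<-1$. Then (7) shows that $ES_n$ is exponentially smaller than $d!$, so $S_n/\gamma_n\to0$.

Part (c) follows from (a) and Proposition 3.3 when $L=o(d^2)$ or $\theta<1/2$. It follows from (b) when $\theta>1/2$. For $\theta=1/2$, use $S_n\le\gamma_n\le d^9d!$ together with Propositions 3.3 and 3.5. ∎

## 5 Support Estimation

The union of the regions $N_{CS}(x)$ is proposed in [5] as an estimate of the support. For that purpose, a prototype set need only cover most of the cell. For $0<\eta<1$, let $\gamma_n^{(\eta)}$ be the least number of sample points whose regions cover at least a fraction $1-\eta$ of the volume of $\mathfrak S$. Put $\gamma_n^{(\eta)}=\infty$ if there is no such set.

Write $I$ for mutual information, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. With $Y$ standard exponential, define
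$$R(c)=\inf\{I(V;Y):\ 0\le V\le Y,\ \ h(V\mid Y)\ge1-c\}.$$
Let $\pi_0$ be the probability measure $\mathbf 1\{0\le v\le y\}e^{-y}\,dv\,dy$. Then $h(V\mid Y)=-\mathrm{KL}(P_{VY}\|\pi_0)$.

The function $R$ is convex and nonincreasing. Taking $V$ uniform on $[0,Y]$ gives $R(c)\le c_*-\log2$ for $c\ge c_*$. In particular, $R$ is continuous on $(c_*,\infty)$.

Taking $V$ uniform on $[0,\min(Y,\tau)]$ gives $I(V;Y)\le\tau$ and $h(V\mid Y)\ge\log\tau-\tau$. Hence $R(c)\le e^{2-c}$ for $c\ge2$. By contrast, $\Phi(c)\ge c_*$ for $c\ge c_*$.

**Theorem 5.1.** *Let the sample be uniform, fix $\eta\in(0,1)$, and suppose $L/d\to c<\infty$. If $c<c_*$, then w.h.p. $\gamma_n^{(\eta)}=\infty$. If $c>c_*$, then $d^{-1}\log\gamma_n^{(\eta)}\to R(c)$ in probability.*

*Proof.* The expected fraction covered by all $n$ regions is $1-E(1-q(Z))^n$. For $c<c_*$ this tends to zero, by the proof of Proposition 3.4.

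Let $c>c_*$. Write $DZ=\mathbf Y/\bar Y$, where $\mathbf Y=(Y_0,\dots,Y_d)$ has independent standard exponential coordinates and $\bar Y$ is their average. The scaled corners $Du$ of each type have constant mean density $\nu'=\nu D^{-d}=e^{d(c-1)+o(d)}$ on their support.

*Upper bound.* Fix $\delta>0$. By continuity there is a pair with $I(V;Y)\le R(c)+\delta$ and $h(V\mid Y)>1-c$. Multiplying $V$ by $\rho<1$ preserves $I$ and adds $\log\rho$ to $h$. So we may assume that $V\le\rho Y$ and $h(V\mid Y)=1-c+2\delta'$, with $0<\delta'<\delta$.

Let $p(v)$ and $p(v\mid y)$ be the marginal and conditional densities of $V$. Keep the sample points of type $0$ whose scaled corner lies in
$$A=\Big\{v\in\mathbb R_+^d:\prod_{i=1}^dp(v_i)\ge e^{-d(h(V)+\delta)}\Big\}.$$
Their expected number is at most $\nu'e^{d(h(V)+\delta)}\le e^{d(R(c)+4\delta)+o(d)}$.

By the law of large numbers, w.h.p. $\bar Y\le1/\rho$, and the density $\prod_ip(v_i\mid Y_i)$ gives mass at least $1/2$ to
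$$\Big\{v\in A:\ v_i\le\rho Y_i\text{ for all }i,\ \ \prod_ip(v_i\mid Y_i)\le e^{-d(1-c+\delta')}\Big\}.$$
This set then has volume at least $\frac12e^{d(1-c+\delta')}$, and each of its elements is the scaled corner of a point that catches $Z$. It contains the scaled corner of a sample point w.h.p. So the expected uncovered fraction tends to zero. Apply Markov's inequality and let $\delta\to0$.

*Lower bound.* Suppose that $P(\gamma_n^{(\eta)}\le e^{dr})$ is bounded away from zero along a subsequence. On this event let $\mathcal D$ be a minimum cover, and otherwise let it be empty. Fix $\rho<1$.

Let $\mathcal E$ be the event that $\bar Y\ge\rho$ and $Z$ is caught by a member of $\mathcal D$ of type $j$. For some $j$, which we relabel as $0$, the probability of $\mathcal E$ is at least a constant times $1/d$. On $\mathcal E$, put $\mathbf V=\rho Du(x)$ for the first such member $x$. Then $V_i\le Y_i$ for $1\le i\le d$.

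Let $\tilde P$ be the conditional law of $(V_i,Y_i)_{1\le i\le d}$ given $\mathcal E$, and let $P_Y$ be the standard exponential law. The sample is independent of $\mathbf Y$. Therefore $P(\mathcal E)\tilde P$ is dominated by each of the measures
$$\nu'\rho^{-d}\pi_0^{\otimes d}\qquad\text{and}\qquad\omega\otimes P_Y^{\otimes d}.$$
Here $\omega$ is the mean measure of the vectors $\rho Du(x)$ for $x\in\mathcal D$ of type $0$, so its mass is at most $e^{dr}$. It follows that
$$\mathrm{KL}(\tilde P\,\|\,\pi_0^{\otimes d})\le d(c-1-\log\rho)+o(d),\qquad \mathrm{KL}(\tilde P\,\|\,\tilde P_{\mathbf V}\otimes P_Y^{\otimes d})\le dr+o(d).$$
Also $\mathrm{KL}(\tilde P_{\mathbf Y}\|P_Y^{\otimes d})\le-\log P(\mathcal E)=o(d)$.

Let $\bar P$ be the average of the laws of the $d$ pairs $(V_i,Y_i)$ under $\tilde P$. Relative entropy is convex, and it is superadditive with respect to a product reference measure. For the second bound we apply superadditivity conditionally on $\mathbf V$. This gives
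$$\mathrm{KL}(\bar P\|\pi_0)\le c-1-\log\rho+o(1),\qquad\mathrm{KL}(\bar P\|\bar P_V\otimes P_Y)\le r+o(1),\qquad\bar P_Y\to P_Y .$$
The laws $\bar P$ are tight because $0\le V\le Y$. Lower semicontinuity, applied to a limit point, gives $R(c-\log\rho)\le r$. Letting $\rho\to1$ gives $R(c)\le r$. ∎

## 6 Extension to Delaunay Tessellations

In applications the simplices are the Delaunay cells of a second class. Let $\mathcal Y$ and $\mathcal X$ be independent stationary Poisson processes in $\mathbb R^d$, with intensities $1$ and $\varrho$. Let $T_0$ be the Delaunay cell of $\mathcal Y$ containing the origin, and let $\gamma(T_0)$ be the domination number of $\mathcal X\cap T_0$. The mean number of prototypes per point of $\mathcal X$ is
$$\chi=E\,\frac{\gamma(T_0)}{\varrho\operatorname{vol}(T_0)} .$$

**Corollary 6.1.** *If $\log\varrho=\frac d2\log(2\pi d)+c_*d+(x+o(1))\sigma\sqrt d$ with $x$ fixed, then $\chi\to P(\mathcal N>x)$.*

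*Proof.* Let $W$ be the volume of the typical cell. Miles's formula [13] (see also [9]) states that
$$EW^s=\frac{\Gamma(\frac{d^2}2)\,\Gamma(\frac{d^2+ds+s+1}2)\,\Gamma(d+s)\,\Gamma(\frac{d+1}2)^{d+1-s}}{\Gamma(\frac{d^2+1}2)\,\Gamma(\frac{d^2+ds}2)\,\Gamma(d)\,\Gamma(\frac{d+s+1}2)^{d+1}\,(2^d\pi^{(d-1)/2})^{s}}\ \prod_{i=2}^{d+1}\frac{\Gamma(\frac{i+s}2)}{\Gamma(\frac i2)} .$$
By Stirling's formula, $EW^s=(2\pi d)^{-sd/2}d^{O(1)}$ for $s=1,2$.

The volume of $T_0$ has the size-biased law of $W$. Hence $E\operatorname{vol}(T_0)=EW^2/EW$ and $E\operatorname{vol}(T_0)^{-1}=1/EW$. Markov's inequality gives
$$\log\operatorname{vol}(T_0)=-\tfrac d2\log(2\pi d)+O_P(\log d).$$
The number of points of $\mathcal X$ in $T_0$, divided by $\varrho\operatorname{vol}(T_0)$, tends to one in $L^1$. Given $T_0$ and this number, the points are independent and uniform in $T_0$. Apply Theorem 2.2(d). ∎

For homogeneous Poisson classes, condensation thus begins at a class imbalance of about $(e^{c_*}\sqrt{2\pi d})^d$. We have not determined the polynomial factor in Theorem 2.2(b), or the width of the transition at $\log n=d^2/2$.
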